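# What the stochastic Uzawa algorithm reveals about a fleet of Piecewise Deterministic Markov Processes in smart charging

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies what a planner learns about the agents when it solves a mean field control problem by broadcasting prices. The agents are electric vehicles with two modes and a quadratic cost on the jump intensity. Their charging curves and terminal costs are private and uniformly bounded in $C^1$. We first prove that the total energy bought by the fleet, known on arbitrarily small open sets of suitable low and high prices, determines the joint law of all the private data on which consumption depends. We then consider a planner who follows the stochastic Uzawa algorithm for a quadratic tracking cost, with steps $\rho_k$ that decrease slowly enough. Here the vehicles start idle, charge at a common constant power, and have a positive valuation of energy exceeding the optimal price. The laws of the runs generated by two distinct fleets are mutually singular if and only if $\sum_k\rho_k^n=\infty$, where $n$ is the first order at which their price responses differ at the optimal price. Every order $n\ge1$ occurs. With square summable steps, only the optimal price and the first derivative of the response separate such fleets with certainty.

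## 1 Introduction

This paper deals with an inverse problem for the decentralized control of a large population. Séguret, Le Corre and Oudjane [16] coordinate agents whose states are Piecewise Deterministic Markov Processes (PDMPs for short), controlled through their jump intensities. A planner broadcasts a price, each agent solves its own control problem, and the price is updated from a sampled aggregate consumption. This stochastic Uzawa algorithm originates in [15]; see [8] for the PDMP approach to thermostatic loads. One reason for decentralizing is privacy, since the agents never send their costs or dynamics to the planner. We ask how much of these data the aggregate consumption gives away.

Privacy in resource allocation is usually obtained by designing a protocol for it, with added noise [5] or secure multiparty computation [2]. Closer to our question, inverse problems for mean field games recover costs shared by all agents [9], and inverse scattering recovers the principal symbol of the covariance of a Gaussian potential [3]. For heterogeneous populations, the closest results we know come from econometrics. Fox, Kim, Ryan and Bajari [4] identify the law of finitely many random coefficients in a logit model. Allen and Rehbeck [1] identify, from mean demands, the moments of finitely many random slopes. They allow unknown random intercepts, which must be independent of the slopes and are not identified. On the algorithmic side, Lai and Robbins [7] showed that a scalar stochastic approximation run permits consistent estimation of the slope at the root.

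We work with the smart charging model of [16]. The first contribution is that the price response determines the joint law of the charging curves and marginal utilities. These play the roles of slopes and intercepts. Both are functions, and no independence or parametric form is assumed. At low or high prices, the quadratic intensity cost turns the agent's problem into a Sturm–Liouville equation. A classical formula for squared Bessel processes [11, 12] then expresses the response as a Laplace transform on path space. We recover the charging curve from the quadratic variation of the paths.

The second contribution is an exact criterion for two fleets to be separated by a run of the algorithm. It holds for initially idle vehicles with constant power and a positive valuation above the optimal price, under a condition on the steps. It is a dichotomy in the spirit of Kakutani's theorem on product measures. In this setting it recovers the slope, as in [7], shows that square summable steps separate nothing beyond the slope, and identifies the steps needed for each higher derivative.

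Section 2 gives the formulation and the main results. Section 3 proves the identification theorem and Section 4 analyzes the algorithm. Section 5 constructs fleets that the algorithm fails to separate.

**Notation** The spaces $C^0$, $C^1$ and $L^q$ consist of functions on $[0,T]$, and $\langle\cdot,\cdot\rangle$ is the scalar product of $L^2$. We write $(k*x)(t):=\int_0^tk(t-s)x(s)ds$ and $H(x):=(x^+)^2/2$. Positive constants $c$ and $C$ may change from line to line.

## 2 Problem formulation and main results

### Motivation

In the charging-only model of [16, Section 5], a vehicle has a mode $Y_t\in\{0,1\}$ and a state of charge $Z_t\in[0,1]$, with $\dot Z_t=Y_t\beta(Z_t)$. It starts from $(i,z_0)$ and changes mode with a controlled intensity $\alpha$. Given a price $\lambda\in L^2$, it minimizes

$$\mathbb E\Big[\int_0^T\Big(\frac{\alpha_t^2}{2}+\lambda(t)Y_t\beta(Z_t)\Big)dt+g(Z_T)\Big].$$

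Here $\beta,g\in C^1([0,1])$, $\beta\ge0$, $\beta(0)=\beta(1)=0$ and $\beta(z_0)>0$. In [16] only the initial state varies across vehicles. We allow $\beta$ and $g$ to vary as well.

Let $z'=\beta(z)$ with $z(0)=z_0$, and set

$$P(s):=\beta(z(s)),\qquad u(s):=-g'(z(s))P(s),\qquad S_t:=\int_0^tY_\tau\,d\tau .$$

Thus $P(s)$ and $u(s)$ are the power and the marginal utility after $s$ units of charging time. Since $Z_t=z(S_t)$, the cost equals, up to a constant,

$$\mathbb E\int_0^T\Big(\frac{\alpha_t^2}2+Y_t\big(\lambda(t)P(S_t)-u(S_t)\big)\Big)dt .$$

The consumption $Y_tP(S_t)$ therefore depends on the private data only through the *type* $\theta=(i,P,u)$. If $\beta$, $\beta'$ and $g'$ are bounded by $R$, then

$$0<P\le R,\qquad |P'|\le RP,\qquad |u|\le RP. \tag{2.1}$$

### Problem formulation

Fix $R$, and let $\Theta$ be the set of triples in $\{0,1\}\times C^1\times C^0$ satisfying (2.1). Each of them comes from a vehicle, up to the unit of charge. By [16, Lemmas A.2 and 3.5], the system

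$$\partial_t\varphi_0=H(\varphi_0-\varphi_1),\qquad(\partial_t+\partial_s)\varphi_1=H(\varphi_1-\varphi_0)-\lambda(t)P(s)+u(s), \tag{2.2}$$

with $\varphi_0=\varphi_1=0$ at $t=T$, has a continuous solution on $\{0\le s\le t\le T\}$, the equations being integrated along characteristics. Moreover, it is optimal to leave mode $j$ with intensity $(\varphi_j-\varphi_{1-j})^+$. The solution is unique by Gronwall's lemma, and it is the value function by Dynkin's formula. Vehicles always use this control.

A *fleet* is a Borel probability measure $\nu$ on $\Theta$. Its restriction to the initial mode $i$ is denoted by $\nu_i(dP,du)$. Its *price response* and its *total energy* are

$$\mathcal R_\nu(\lambda)(t):=\int_\Theta\mathbb E[Y_tP(S_t)]\,\nu(d\theta),\qquad \mathcal E_\nu(\lambda):=\int_0^T\mathcal R_\nu(\lambda)(t)\,dt .$$

The planner's coupling cost is $\kappa\|v-r\|_2^2$, where $v$ is the mean consumption, $\kappa>0$, and $r:[0,T]\to[0,1]$ is a continuous target. The *optimal price* $\bar\lambda_\nu$ solves the dual optimality condition

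$$\mathcal R_\nu(\bar\lambda_\nu)=r+\bar\lambda_\nu/(2\kappa). \tag{2.3}$$

It exists, is unique and is continuous (Lemma A.1).

**Algorithm 1 (Stochastic Uzawa).** Fix $M\ge1$ and set $\lambda^0=0$. For $k=0,1,\dots$:

1. Draw $M$ independent types from $\nu$, and simulate them independently at the price $\lambda^k$.
2. Observe their average consumption path $\Pi^{k+1}$.
3. Set $\lambda^{k+1}=\lambda^k+\rho_k\big(\Pi^{k+1}-r-\lambda^k/(2\kappa)\big)$.

The sign in step 3 is that of the dual gradient [16, (3.14)]; line 7 of [16, Algorithm 1] is printed with the opposite sign. We denote by $\mathbb P_\nu$ the law of the whole run $(\Pi^k)_{k\ge1}$.

### Assumptions for the algorithm

The following assumptions are not used in Theorem 2.1.

**Assumptions 1.** *There is $\ell>0$ such that each fleet $\nu$ under consideration satisfies $\max\bar\lambda_\nu<\ell$ and, for $\nu$-a.e. type, $i=0$, $P\equiv1$ and $u\ge\ell$.*

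**Assumptions 2.** *The steps are positive and nonincreasing, with $\rho_0\le2\kappa$, $\rho_k\to0$ and*

$$\limsup_{k\to\infty}\Big(\frac1{\rho_{k+1}}-\frac1{\rho_k}\Big)<\frac1\kappa .$$

**Remark 2.1.** The inequality $\max\bar\lambda_\nu<\ell$ is automatic if $\ell>2\kappa$. For any $\kappa$, it holds when $r$ is uniformly close enough to the nominal consumption $\mathcal R_\nu(0)$. For $b$ large, Assumption 2 covers $a/(b+k)$ with $a>\kappa$, $a/(b+k)^\gamma$ with $0<\gamma<1$, and $a/\log(b+k)$.

Let $\mathcal O_0$ and $\mathcal O_1$ be the open balls of $C^0$ with radius $\delta_0:=e^{-RT}/(1+RT)$, centered at the constant prices $-(R+1)$ and $R+1$ respectively.

**Theorem 2.1.** *Let $\nu,\nu'$ be fleets and $i\in\{0,1\}$. If $\mathcal E_\nu=\mathcal E_{\nu'}$ on a nonempty open subset of $\mathcal O_i$, then $\nu_i=\nu_i'$. In particular, the price response determines the fleet.*

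For a finite fleet, this recovers the list of types and their proportions. Appendix A.2 extends the case $i=0$ to vehicles that can discharge.

Under Assumption 1, two responses $\mathcal R_\nu$ and $\mathcal R_{\nu'}$ are analytic on an $L^\infty$ neighborhood of $\bar\lambda_\nu$ (Lemma 4.1). Their *order of contact* is

$$n(\nu,\nu'):=\inf\{j\ge0:\ D^j\mathcal R_\nu(\bar\lambda_\nu)\ne D^j\mathcal R_{\nu'}(\bar\lambda_\nu)\}.$$

It is zero exactly when the optimal prices differ, and is therefore symmetric in $\nu,\nu'$.

**Theorem 2.2.** *Let $\nu\ne\nu'$ satisfy Assumption 1, and let Assumption 2 hold. Then $n:=n(\nu,\nu')$ is finite, and*

$$\mathbb P_\nu\perp\mathbb P_{\nu'}\quad\Longleftrightarrow\quad\sum_k\rho_k^{\,n}=\infty .$$

*If the series converges and $\ell>2\kappa$, the two laws are equivalent.*

**Theorem 2.3.** *Let $\nu_*$ consist of a single type $(0,1,u_*)$ and satisfy Assumption 1, with $\ell<u_*<R$.*

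*(i) For every $n\ge1$, there are two fleets satisfying Assumption 1 whose order of contact is $n$. Each is uniform on $2^n$ types, they have no type in common, and all their utilities can be taken arbitrarily close to $u_*$ in $C^0$.*

*(ii) Every fleet $\nu'\ne\nu_*$ satisfying Assumption 1 has $n(\nu_*,\nu')\le1$.*

**Remark 2.2.** Two laws are singular when some test on the infinite run distinguishes them without error. Assumption 2 implies $\sum\rho_k=\infty$. Under Assumptions 1 and 2, we thus obtain the following.

- If $\sum\rho_k^2<\infty$, as required in [16], such a test exists exactly when the fleets differ in their optimal price or in the first derivative of their response there. Two fleets of four types each, with no common type, may admit no such test.
- If $\rho_k=a/(b+k)^\gamma$, it exists exactly when $n\le1/\gamma$.
- If $\rho_k=a/\log(b+k)$, it exists for any two distinct fleets. The iterates still converge in mean square (Lemma 4.2).

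These results are qualitative: they provide no stability estimate and no differential privacy guarantee.

## 3 Laplace transform approach

For $V\in L^\infty$ with $V\ge0$, define $\chi$, $w$ and $m$ by

$$\chi''=\tfrac12V\chi,\quad\chi(T)=1,\quad\chi'(T)=0,\qquad w:=-\frac{2\chi'}{\chi},\qquad m:=\frac{\chi^2}{\chi(0)^2}. \tag{3.1}$$

Then $\chi\ge1$ and $w\ge0$, and

$$w'=\tfrac12w^2-V,\qquad w(T)=0,\qquad m(t)=e^{-\int_0^tw}. \tag{3.2}$$

For a bounded price $\lambda$ and $0\le s\le t\le T$, set

$$V^0(t,s):=u(s+T-t)-\lambda(t)P(s)-\int_t^T\lambda(\tau)P'(s+\tau-t)\,d\tau,$$

$$V^1(t,s):=\lambda(t)P(s)-u(s).$$

We say that $\lambda$ is *of class $i$* for $(P,u)$ if $V^i\ge0$. The next lemma shows that a vehicle then switches at most once.

**Lemma 3.1.** *At a price of class $i$, mode $1-i$ is absorbing. A vehicle starting in mode $i$ is still there at time $t$ with probability $m(t)$, given by (3.1) with*

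$$V(t)=V^0(t,0)\ \text{ if } i=0,\qquad V(t)=V^1(t,t)\ \text{ if } i=1. \tag{3.3}$$

*Every price in $\mathcal O_i$ is of class $i$ for all types.*

*Proof.* For $i=1$, take $\varphi_0=0$, and let $\varphi_1$ solve the Riccati equation (3.2) with potential $V^1$ along each line $t-s=\text{const}$. Since $\varphi_1\ge0$, this pair solves (2.2).

For $i=0$, take

$$\varphi_1(t,s)=\int_t^T\big(\lambda(\tau)P(s+\tau-t)-u(s+\tau-t)\big)d\tau ,$$

so that $\partial_t\varphi_1=V^0$. Set $\varphi_0=\varphi_1+w$, where $w(\cdot,s)\ge0$ solves (3.2) with potential $V^0(\cdot,s)$. This pair also solves (2.2). In both cases mode $1-i$ is never left, and mode $i$ is left with intensity $w$.

Prices in $\mathcal O_1$ exceed $R$, so $V^1\ge0$. By (2.1), any two values of $P$ have ratio at most $e^{RT}$. Hence, for $\lambda=-(R+1)+\eta\in\mathcal O_0$,

$$V^0(t,s)\ge P(s+T-t)\big(1-\|\eta\|_\infty(1+RT)e^{RT}\big)\ge0 .\qquad\square$$

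For $t\in(0,T]$, let $\mathbb Q_t$ be the law on $C^0$ of the nonnegative solution of

$$x(s)=\min(s,t)+\int_0^s\sqrt{x(\sigma)}\,dW_\sigma ,$$

where $W$ is a Brownian motion. The process $4x$ is a squared Bessel process of dimension four until time $t$, and of dimension zero afterwards [12, Chapter XI]. On $[0,t]$ it is thus the squared norm of a Brownian motion in $\mathbb R^4$, and it is positive on $(0,t]$. After time $t$, zero is absorbing. The following formula is an instance of those in [11].

**Lemma 3.2.** *For $V\in L^\infty$ with $V\ge0$, one has $m(t)=\int e^{-\langle V,x\rangle}\,\mathbb Q_t(dx)$.*

*Proof.* By Itô's formula and (3.2),

$$\exp\Big(-w(s)x(s)-\int_0^sVx+\int_0^{\min(s,t)}w\Big)$$

is a local martingale. It is bounded and starts from $1$. Take expectations at $s=T$. $\square$

Fix $i$ for the rest of this section, and write $V[\lambda]$ for the potential (3.3). By Fubini's theorem,

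$$\langle V[\lambda+\eta],x\rangle=\langle V[\lambda],x\rangle+\langle\eta,\Psi(P,x)\rangle, \tag{3.4}$$

where

$$\Psi(P,x):=-P(0)x-P'*x\ \text{ if }i=0,\qquad\Psi(P,x):=Px\ \text{ if }i=1 .$$

Let $\mathcal P$ be the set of positive $C^1$ functions, and set $\mathbb Q:=\int_0^T\mathbb Q_t\,dt$. The key point is that the single path $\Psi(P,x)$ determines both $P$ and $x$.

**Lemma 3.3.** *There are Borel sets $\Omega_+\subset\Omega_0\subset C^0$, with $\Omega_0$ of full $\mathbb Q$ measure, such that:*

*(i) if $P,\tilde P\in\mathcal P$, $x\in\Omega_+$ and $\tilde x\in\Omega_0$, then $\Psi(P,x)\neq0$, and $\Psi(P,x)=\Psi(\tilde P,\tilde x)$ implies $(P,x)=(\tilde P,\tilde x)$;*

*(ii) the support of the restriction of $\mathbb Q$ to $\Omega_+$ contains $\mathcal C:=\{x\in C^0:x\ge0,\ x(0)=0\}$.*

*Proof.* Extend paths by zero to negative times and set $\delta_hx(t):=x(t)-x(t-h)$. For a continuous semimartingale starting at zero, $h^{-1}\int_0^s(\delta_hx)^2$ converges in probability to its quadratic variation, uniformly in $s$, as $h\downarrow0$ [13]. This holds under each $\mathbb Q_t$, hence in $\mathbb Q$ measure. Choose $h_j\downarrow0$ along which the convergence holds $\mathbb Q$-a.e., and write

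$$[y]_s:=\lim_jh_j^{-1}\int_0^s(\delta_{h_j}y)^2$$

when the limit exists. Let $\Omega_0$ be the set of $x\in\mathcal C$ for which this limit is uniform and equals $\int_0^sx$. Let $\Omega_+$ consist of the elements of $\Omega_0$ that are positive on $(0,T]$.

(i) Suppose $i=1$. For $x\in\Omega_0$, the measures $h_j^{-1}(\delta_{h_j}x)^2dt$ converge weakly to $x\,dt$. Since $\delta_h(Px)=P\delta_hx+O(h)$, we get $[Px]_s=\int_0^sP^2x$. Thus $Px=\tilde P\tilde x$ implies $P^2x=\tilde P^2\tilde x$. As $Px>0$ on $(0,T]$, dividing gives the claim.

Suppose $i=0$. For $k\in C^0$ and $x\in\Omega_0$, one has $[k*x]=0$. This is clear if $k\in C^1$, because $k*x$ is then Lipschitz. The general case follows by approximation from $\|\delta_h(k*x)\|_2\le\|k\|_1\|\delta_hx\|_2$. Consequently,

$$[\Psi(P,x)]_s=P(0)^2\int_0^sx .$$

In particular $\Psi(P,x)\ne0$ for $x\in\Omega_+$. If the two images agree, then $P(0)^2x=\tilde P(0)^2\tilde x$. Taking brackets again gives $P(0)^4x=\tilde P(0)^4\tilde x$. Hence $P(0)=\tilde P(0)$, $x=\tilde x$, and $(P'-\tilde P')*x=0$ on $[0,T]$.

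Titchmarsh's theorem [17] states that if a convolution of integrable functions vanishes on $[0,T]$, the factors vanish a.e. on initial intervals whose lengths sum to at least $T$. Since $x>0$ on $(0,T]$, we obtain $P'=\tilde P'$.

(ii) Wiener measure has full support among paths starting at zero, so the support of $\mathbb Q_T$ is $\mathcal C$. Let $U$ be an open set meeting $\mathcal C$. Then the open set $U':=U\cap\{x(T)>0\}$ has positive $\mathbb Q_T$ measure.

The laws $\mathbb Q_t$ and $\mathbb Q_T$ agree until time $t$. Under $\mathbb Q_t$, Doob's inequality bounds the mean of $\sup_{s\ge t}|x(s)-x(t)|^2$ by $4T(T-t)$. Hence $\mathbb Q_t\to\mathbb Q_T$ weakly as $t\uparrow T$, and $\mathbb Q_t(U')>0$ for all $t$ near $T$. Since zero is absorbing after $t$, $\mathbb Q$-a.e. path in $U'$ lies in $\Omega_+$. Thus $\mathbb Q(U\cap\Omega_+)>0$. $\square$

**Proposition 3.1.** *Let $\lambda_*\in L^\infty$ and $\delta>0$. Suppose that every price $\lambda_*+\eta$, with $\eta\in C^0$ and $\|\eta\|_\infty<\delta$, is of class $i$ for $(\nu+\nu')$-a.e. type. If $\mathcal E_\nu=\mathcal E_{\nu'}$ at these prices, then $\nu_i=\nu_i'$.*

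*Proof.* By Lemma 3.1, the energy of a vehicle starting in mode $1-i$ does not depend on $\eta$. The mean energy of a vehicle starting in mode $i$ is

$$\int_0^TP-\int_0^TP(T-t)m(t)dt\ \text{ if }i=0,\qquad\int_0^TP(t)m(t)dt\ \text{ if }i=1 .$$

Set $\mathbb Q^P:=\int_0^TP(T-t)\mathbb Q_t\,dt$ in the first case and $\mathbb Q^P:=\int_0^TP(t)\mathbb Q_t\,dt$ in the second. This measure is equivalent to $\mathbb Q$. Let $\mu$ be the $(P,x)$ marginal of the finite measure

$$e^{-\langle V[\lambda_*],x\rangle}\,\mathbb Q^P(dx)\,\nu_i(dP,du),$$

and define $\mu'$ in the same way. By Lemma 3.2 and (3.4), there is a real constant $a$ such that

$$\int e^{-\langle\eta,\Psi\rangle}d\mu-\int e^{-\langle\eta,\Psi\rangle}d\mu'=a\qquad\text{for }\|\eta\|_\infty<\delta ,$$

both integrals being finite.

A finite measure on a Euclidean space is determined by its Laplace transform near the origin, when that transform is finite. The functionals $\langle\eta,\cdot\rangle$ generate the Borel sets of $C^0$. Hence the images of $\mu$ and $\mu'$ under $\Psi$ differ only by a multiple of the Dirac mass at zero.

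Let $B\subset\mathcal P\times\Omega_+$ be Borel. An injective continuous image of a Borel subset of a Polish space is Borel [6, Theorem 15.1]. By Lemma 3.3(i), $\Psi(B)$ is therefore a Borel set avoiding zero, whose preimage in $\mathcal P\times\Omega_0$ is $B$. It follows that $\mu(B)=\mu'(B)$.

Let $\varpi$ be the $P$ marginal of $\nu_i+\nu_i'$, and disintegrate $\nu_i=\varpi(dP)\nu_P(du)$ and $\nu_i'=\varpi(dP)\nu'_P(du)$. The potential $V[\lambda_*]$ is the sum of a term depending only on $P$ and of $\tilde u$, where $\tilde u=u(T-\cdot)$ if $i=0$ and $\tilde u=-u$ if $i=1$. Thus, for $\varpi$-a.e. $P$,

$$\int e^{-\langle\tilde u,x\rangle}\nu_P(du)=\int e^{-\langle\tilde u,x\rangle}\nu'_P(du)$$

for $\mathbb Q$-a.e. $x\in\Omega_+$. By continuity and Lemma 3.3(ii), this holds for all $x\in\mathcal C$.

Given $x_1,\dots,x_q\in\mathcal C$, the two distributions of $(\langle\tilde u,x_j\rangle)_{j\le q}$ have compact support and the same Laplace transform on $\mathbb R_+^q$. They are therefore equal. These functionals also generate the Borel sets, so $\nu_P=\nu_P'$. $\square$

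*Proof of Theorem 2.1.* Apply Proposition 3.1 to a ball contained in the given open set. Its prices are of class $i$ by Lemma 3.1. $\square$

## 4 Stochastic Uzawa Algorithm

Assumptions 1 and 2 hold in this section. Write $\bar\lambda=\bar\lambda_\nu$ and $e_k=\lambda^k-\bar\lambda$. Let $\mathbb E_k$ denote conditional expectation given the first $k$ observations. The price $\lambda^{k+1}$ is a convex combination of $\lambda^k$ and $2\kappa(\Pi^{k+1}-r)$, so $|\lambda^k|\le2\kappa$. By (2.3),

$$e_{k+1}=\Big(1-\frac{\rho_k}{2\kappa}\Big)e_k+\rho_k\big(\Pi^{k+1}-\mathcal R_\nu(\bar\lambda)\big). \tag{4.1}$$

Choose $\ell_0$ with $\max(0,\max\bar\lambda)<\ell_0<\ell$, taking $\ell_0>2\kappa$ if $\ell>2\kappa$. Set

$$\mathcal K:=\{\lambda:\ -2\kappa\le\lambda\le\ell_0\}.$$

All bounded prices below $\ell$ are of class $0$, with $V=u(T-\cdot)-\lambda$. At such a price, a sampled vehicle starts charging at a time $\tau\in(0,T)\cup\{\infty\}$ and never stops. Let $m_\nu^\lambda:=\int m\,d\nu=1-\mathcal R_\nu(\lambda)$. The law of $\tau$ has density $f_\nu^\lambda:=-(m_\nu^\lambda)'$ on $(0,T)$ and mass $m_\nu^\lambda(T)$ at infinity.

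**Lemma 4.1.** *There is $\varepsilon_1>0$ such that $\lambda\mapsto m_\nu^\lambda\in C^1$ extends holomorphically to the $\varepsilon_1$-neighborhood of $\mathcal K$ in complex $L^2$, with*

$$|m_\nu^\lambda|\le C,\qquad|f_\nu^\lambda(t)|\le C\sqrt{T-t}. \tag{4.2}$$

*For $\lambda\in\mathcal K$,*

$$m_\nu^\lambda(T)\ge c,\qquad f_\nu^\lambda(t)\ge c(T-t). \tag{4.3}$$

*The same holds for $\nu'$, and $n(\nu,\nu')<\infty$ if $\nu\ne\nu'$.*

*Proof.* Iterating $\chi(t)=1+\frac12\int_t^T(s-t)V(s)\chi(s)ds$ shows that $V\mapsto\chi\in C^1$ is entire on complex $L^2$. It is bounded and Lipschitz on bounded sets. On such sets, $\chi'(t)=-\frac12\int_t^TV\chi$ is $O(\sqrt{T-t})$.

On $\mathcal K$, we have $\chi\ge1$ and $-\chi'(t)\ge(\ell-\ell_0)(T-t)/2$. Hence $|\chi(0)|\ge1/2$ on an $\varepsilon_1$-neighborhood independent of the type. The bounds follow from $m=\chi^2/\chi(0)^2$ and integration against $\nu$.

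If $n(\nu,\nu')=\infty$, the responses agree on an $L^\infty$ neighborhood of $\bar\lambda$. Proposition 3.1 then gives $\nu=\nu'$. $\square$

The iterates may leave $\mathcal K$, and vehicles may then switch several times. To control this, choose times $t_1<\dots<t_p=T$ such that each $t\in[0,T]$ has some $t_l\ge t$ with

$$2\kappa|r(t)-r(t_l)|\le(\ell_0-\max\bar\lambda)/2 .$$

Set $D_0=0$ and

$$D_{k+1}=\Big(1-\frac{\rho_k}{2\kappa}\Big)D_k+\rho_k\mathbf 1\{\Pi^{k+1}\text{ is not nondecreasing}\}.$$

By induction, $\lambda^k(t)\le\lambda^k(t_l)+D_k+2\kappa|r(t)-r(t_l)|$ for $t\le t_l$. Define

$$d_k:=(e_k(t_1),\dots,e_k(t_p),D_k),\qquad G_k:=\|e_k\|_2^2+\varepsilon|d_k|^2,$$

where $\varepsilon>0$ is fixed in the next proof. There is then $\varepsilon_0>0$ such that

$$G_k\le\varepsilon_0\quad\Longrightarrow\quad\lambda^k\in\mathcal K. \tag{4.4}$$

We also use a *frozen scheme*, in which the observations are drawn at the fixed price $\bar\lambda$ and the updates are unchanged.

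**Lemma 4.2.** *Fix the first $k_1$ observations, and suppose that $G_{k_1}\le C_0\rho_{k_1}$. Continue with Algorithm 1 or with the frozen scheme, for the fleet $\nu$. For every integer $j\ge1$ and every $k\ge k_1$,*

$$\mathbb E[G_k^j]\le C\rho_k^j,\qquad\mathbb P(\lambda^k\notin\mathcal K)\le C\rho_k^j,$$

*where $C$ depends on $j$ and $C_0$, but not on $k_1$ or $k$.*

*Proof.* By Assumption 2, there are $0<\vartheta<\vartheta'<1/\kappa$ such that $\rho_k/\rho_{k+1}\le1+\vartheta\rho_k$ for large $k$. Lemma A.1 gives

$$\langle e_k,\mathbb E_k\Pi^{k+1}-\mathcal R_\nu(\bar\lambda)\rangle\le0 .$$

At the price $\bar\lambda$, consumption paths are nondecreasing. The coupling in Lemma A.1 therefore gives

$$d_{k+1}=\Big(1-\frac{\rho_k}{2\kappa}\Big)d_k+\rho_k\upsilon_{k+1},\qquad|\upsilon_{k+1}|\le C,\qquad|\mathbb E_k\upsilon_{k+1}|\le C\|e_k\|_2 .$$

Since $2\varepsilon|d_k|\|e_k\|_2\le\sqrt\varepsilon\,G_k$, a sufficiently small $\varepsilon$ yields

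$$\mathbb E_kG_{k+1}\le(1-\vartheta'\rho_k)G_k+C\rho_k^2,\qquad|G_{k+1}-G_k|\le C\big(\rho_k\sqrt{G_k}+\rho_k^2\big).$$

By Taylor's formula,

$$\mathbb E_kG_{k+1}^j\le(1-j\vartheta'\rho_k)G_k^j+C\rho_k^2\big(G_k^{j-1}+\rho_k^{j-1}\big).$$

Argue by induction on $j$, and set $a_k=\rho_k^{-j}\mathbb E[G_k^j]$. Beyond a fixed index,

$$a_{k+1}\le(1+\vartheta\rho_k)^j\big((1-j\vartheta'\rho_k)a_k+C\rho_k\big)\le(1-c\rho_k)a_k+C\rho_k .$$

Thus $(a_k)$ is bounded. The second estimate follows from (4.4) and Markov's inequality. $\square$

### 4.1 Proof of Theorem 2.2 when the series converges

Here $n\ge2$, so the two fleets have the same optimal price. The holomorphic map $m_\nu^\lambda-m_{\nu'}^\lambda$ vanishes to order $n$ at $\bar\lambda$. Cauchy's estimates and (4.2) give, for $\lambda\in\mathcal K$,

$$|m_\nu^\lambda(T)-m_{\nu'}^\lambda(T)|\le C\|\lambda-\bar\lambda\|_2^n,\qquad|f_\nu^\lambda(t)-f_{\nu'}^\lambda(t)|\le C\sqrt{T-t}\,\|\lambda-\bar\lambda\|_2^n .$$

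By (4.3), the chi-square divergence between the two laws of $\tau$ is at most $C\|\lambda-\bar\lambda\|_2^{2n}$. The same bound holds for their relative entropy.

Stop the run when the price first leaves $\mathcal K$. Until then, each observation is a function of $M$ independent copies of $\tau$. By the chain rule and Lemma 4.2, the relative entropy of the stopped runs is at most

$$CM\sum_k\mathbb E\|e_k\|_2^{2n}\le C\sum_k\rho_k^n<\infty .$$

The roles of the fleets can be exchanged. Thus $\mathbb P_\nu$ and $\mathbb P_{\nu'}$ are equivalent on

$$E:=\{\lambda^k\in\mathcal K\text{ for all }k\}.$$

If $\ell>2\kappa$, this event is certain. In general it remains to prove $\mathbb P_\nu(E)>0$.

By Lemma 4.2, there is $k_0$ such that the frozen scheme stays in $\mathcal K$ from step $k_0$ on with probability at least $2/3$. Replace its first $k_0$ observations by zero, and call the resulting law $\hat{\mathbb P}$. This can only lower the prices, and it makes $\lambda^0,\dots,\lambda^{k_0}$ nonpositive. Hence $\hat{\mathbb P}(E)\ge2/3$.

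Apply Lemma 4.2 from step $k_0$. There is $C_0$ such that, for every $k_1\ge k_0$, the event

$$E_{k_1}:=\{\lambda^k\in\mathcal K\text{ for all }k\le k_1,\ \ G_{k_1}\le C_0\rho_{k_1}\}$$

has $\hat{\mathbb P}$-probability at least $1/3$. By (4.3), the observation laws at prices in $\mathcal K$ are all equivalent and give positive mass to the zero path. Thus $\mathbb P_\nu(E_{k_1})>0$.

Conditionally on $E_{k_1}$, the probability of a later exit is at most $C\sum_{k\ge k_1}\rho_k^n$, with $C$ independent of $k_1$. This is less than one for large $k_1$. $\square$

### 4.2 Proof of Theorem 2.2 when the series diverges

Set $\Sigma_K:=\sum_{k<K}\rho_k^n$, so that $\Sigma_K\to\infty$. Choose $t_0$ such that

$$\Delta(\lambda):=\mathcal R_\nu(\lambda)(t_0)-\mathcal R_{\nu'}(\lambda)(t_0)$$

has a nonzero Taylor term $Q_*$ of degree $n$ at $\bar\lambda$. We show that the event

$$A:=\Big\{\sum_k\Delta(\lambda^k)^2<\infty\Big\}$$

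has $\mathbb P_\nu$-probability zero.

We use weighted averages of rescaled iterates, as in almost sure central limit theorems [10]. Call a continuous homogeneous polynomial $Q$ on $L^2$, of degree $d\le n$, *negligible* if

$$\frac{\mathbf 1_A}{\Sigma_K}\sum_{k<K}\rho_k^{\,n-d}Q(e_k)^2\longrightarrow0\quad\text{in probability}.$$

The sampling noise forces this property to pass to derivatives.

**Lemma 4.3.** *If $Q$ is negligible and has degree $d\ge1$, then its directional derivative $\partial_hQ$ is negligible for every $h\in C_c^\infty(0,T)$.*

*Proof.* Set

$$\xi_{k+1}:=\Pi^{k+1}-\mathcal R_\nu(\lambda^k),\quad q_k:=\rho_k^{-d/2}Q(e_k),\quad\eta_{k+1}:=\rho_k^{(1-d)/2}\langle\nabla Q(e_k),\xi_{k+1}\rangle .$$

By (4.1) and Lemma A.1, $e_{k+1}-e_k=\rho_k\xi_{k+1}+O(\rho_k\|e_k\|_2)$ in $L^2$. Also, $\rho_k/\rho_{k+1}=1+O(\rho_k)$. Taylor's formula and Lemma 4.2 give

$$q_{k+1}=q_k+\sqrt{\rho_k}\,\eta_{k+1}+\rho_k\zeta_{k+1},$$

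where $q_k,\eta_k,\zeta_k$ have bounded fourth moments and $\mathbb E_k\eta_{k+1}=0$. Squaring and multiplying by $\rho_k^{n-1}$ yields

$$\rho_k^n\eta_{k+1}^2\le\rho_k^{n-1}(q_{k+1}^2-q_k^2)-2\rho_k^{n-1/2}q_k\eta_{k+1}-2\rho_k^nq_k\zeta_{k+1}-2\rho_k^{n+1/2}\eta_{k+1}\zeta_{k+1}.$$

Sum over $k<K$. Each of the four sums on the right is bounded above by a quantity that is $o(\Sigma_K)$ in probability on $A$:

- By summation by parts, the first is at most $\rho_{K-1}^{n-1}q_K^2+C\sum_{k<K}\rho_k^nq_k^2$, and $Q$ is negligible.
- The second is a martingale with variance at most $C\sum_{k<K}\rho_k^{2n-1}\le C\Sigma_K$.
- The third is at most $2(\sum\rho_k^nq_k^2)^{1/2}(\sum\rho_k^n\zeta_{k+1}^2)^{1/2}$, and the last sum has mean $O(\Sigma_K)$.
- The fourth has mean absolute value at most $C\sum_{k<K}\rho_k^{n+1/2}=o(\Sigma_K)$.

The martingale $\sum_{k<K}\rho_k^n(\eta_{k+1}^2-\mathbb E_k\eta_{k+1}^2)$ also has variance $O(\Sigma_K)$. Therefore

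$$\frac{\mathbf 1_A}{\Sigma_K}\sum_{k<K}\rho_k^n\,\mathbb E_k\eta_{k+1}^2\longrightarrow0\quad\text{in probability}. \tag{4.5}$$

Suppose that $\lambda^k\in\mathcal K$. For $y\in L^2$, set $F(t)=\int_t^Ty$ and $F(\infty)=0$. Then $M\,\mathbb E_k\langle y,\xi_{k+1}\rangle^2=\operatorname{Var}F(\tau)$. Moreover, $\langle y,h\rangle=\int_0^T(F-a)h'$ for every constant $a$. Taking $a=\mathbb EF(\tau)$ and using (4.3), we get

$$\langle y,h\rangle^2\le\operatorname{Var}F(\tau)\int_0^T\frac{(h')^2}{f_\nu^{\lambda^k}}\le C\,\mathbb E_k\langle y,\xi_{k+1}\rangle^2 .$$

Take $y=\nabla Q(e_k)$. Since $e_k$ is bounded, we have in all cases

$$\rho_k^{\,n-d+1}\big(\partial_hQ(e_k)\big)^2\le C\rho_k^n\,\mathbb E_k\eta_{k+1}^2+C\mathbf 1_{\{\lambda^k\notin\mathcal K\}}.$$

The last term has mean $O(\rho_k^{n+1})$ by Lemma 4.2. The result follows from (4.5). $\square$

We can now conclude. By Lemma 4.1 and (4.4),

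$$|\Delta(\lambda^k)-Q_*(e_k)|^2\le CG_k^{n+1}$$

when $G_k$ is small, and otherwise by boundedness. The right side has mean $O(\rho_k^{n+1})$, so $Q_*$ is negligible. By density, there is $h\in C_c^\infty(0,T)$ with $Q_*(h)\neq0$. Applying Lemma 4.3 $n$ times shows that the nonzero constant $\partial_h^nQ_*=n!\,Q_*(h)$ is negligible. This forces $\mathbb P_\nu(A)=0$. The argument includes the case $n=0$.

Finally, consider the statistic

$$\mathcal T_K:=\frac{\sum_{k<K}\Delta(\lambda^k)\big(\Pi^{k+1}(t_0)-\mathcal R_{\nu'}(\lambda^k)(t_0)\big)}{\sum_{k<K}\Delta(\lambda^k)^2}.$$

By the strong law for martingales, almost surely on $A^c$, it tends to $1$ under $\mathbb P_\nu$ and to $0$ under $\mathbb P_{\nu'}$. The event $A^c\cap\{\mathcal T_K\to1\}$ thus has probability one under $\mathbb P_\nu$ and zero under $\mathbb P_{\nu'}$. $\square$

**Remark 4.1.** Assumption 2 excludes $\rho_k=a/(b+k)$ with $a\le\kappa$, which is the range used in the simulations of [16]. We do not have an exact criterion there, nor for fleets outside Assumption 1.

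## 5 Examples

### 5.1 Proof of Theorem 2.3

We first describe the derivatives of the map $V\mapsto m$ in (3.1), at a potential $V\ge c>0$. Let $J(t):=\int_0^t1/m$. Write the solution for the potential $V+\eta$ as $\chi y$. Then $(my')'=\frac12\eta my$ with $y(T)=1$ and $y'(T)=0$, that is,

$$y(t)=1+\frac12\int_0^T\big(J(s)-J(t)\big)^+m(s)\eta(s)y(s)\,ds .$$

The perturbed survival function is $m(t)y(t)^2/y(0)^2$. Iterating the equation and expanding this quotient shows that the $j$-th derivative of $m(s_0)$ has the integral kernel

$$\mathsf k_j(s_0,\dots,s_j)=m(s_0)\cdots m(s_j)\,\Phi_j\big(J(s_0),\dots,J(s_j)\big). \tag{5.1}$$

Here $\Phi_j$ is continuous, symmetric in its last $j$ arguments, and independent of $V$. In particular, $\Phi_0=1$ and $\Phi_1(a,b)=-\min(a,b)$. Differentiating Lemma 3.2 gives a second expression:

$$\mathsf k_j(s_0,\dots,s_j)=(-1)^j\int x(s_1)\cdots x(s_j)\,e^{-\langle V,x\rangle}\,\mathbb Q_{s_0}(dx). \tag{5.2}$$

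This is nonzero if $0<s_1,\dots,s_j\le s_0$.

*Proof of (i).* We use the classical parity construction of signs that are $n$-wise independent but not independent. Let $m_*$ and $J_*$ correspond to $u_*$ at the price $\bar\lambda_{\nu_*}$. Choose $0<s_1<\dots<s_n<s_0<T$. Choose $\omega_0,\dots,\omega_n\in C_c^\infty(0,T)$ with disjoint supports and $\omega_l(s_l)=0\ne\omega_l'(s_l)$. For $\sigma\in\{-1,1\}^{n+1}$ and small $\delta>0$, set

$$J_\sigma:=J_*+\delta\sum_{l=0}^n\sigma_l\omega_l,\qquad m_\sigma:=\frac1{J_\sigma'},\qquad V_\sigma:=\frac{2(\sqrt{m_\sigma})''}{\sqrt{m_\sigma}} .$$

The function $m_\sigma$ equals $m_*$ near both endpoints and converges to it in $C^2$ as $\delta\to0$. Thus $V_\sigma>0$ for small $\delta$, and $m_\sigma$ is its survival function.

Split the vectors $\sigma$ into two classes according to the sign of $\prod_l\sigma_l$. At any time, the pair $(m_\sigma,J_\sigma)$ depends on at most one coordinate of $\sigma$. By (5.1), each value of $\mathsf k_j$ depends on at most $j+1$ coordinates. Its averages over the two classes are therefore equal for $j\le n-1$. In particular, $m_\sigma$ has the same average $\bar m$ over both classes.

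Define

$$\bar\lambda:=2\kappa(1-\bar m-r),\qquad u_\sigma(T-t):=\bar\lambda(t)+V_\sigma(t),$$

and let $\nu,\nu'$ be uniform on the types $(0,1,u_\sigma)$ of the two classes. These types are all distinct, because the $m_\sigma$ are. As $\delta\to0$, we have $\bar\lambda\to\bar\lambda_{\nu_*}$ and $u_\sigma\to u_*$ uniformly. For small $\delta$, both responses at $\bar\lambda$ thus equal $1-\bar m$. Hence $\bar\lambda$ is the optimal price of both fleets, Assumption 1 holds, and the order of contact is at least $n$.

At the chosen points, $J_\sigma(s_l)=J_*(s_l)$, while $m_\sigma(s_l)$ takes two distinct values $m_l^\pm$ according to $\sigma_l$. Therefore

$$\sum_\sigma\Big(\prod_l\sigma_l\Big)\mathsf k_n^\sigma(s_0,\dots,s_n)=\Phi_n\big(J_*(s_0),\dots,J_*(s_n)\big)\prod_{l=0}^n(m_l^+-m_l^-).$$

This is nonzero by (5.2). The kernels are continuous and symmetric in $s_1,\dots,s_n$, so the $n$-th derivatives differ. $\square$

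*Proof of (ii).* Suppose that $n(\nu_*,\nu')\ge2$. At the common optimal price, $\int m\,d\nu'=m_*$. Equality of the first derivative kernels at $(T,T)$ gives

$$\int_0^T\!\!\int\frac{m(T)^2}{m(s)}\,d\nu'\,ds=\int_0^T\frac{m_*(T)^2}{m_*(s)}\,ds .$$

By the Cauchy–Schwarz inequality, the inner integral on the left is at least $m_*(T)^2/m_*(s)$. By continuity, equality holds for every $s$. Hence $m(T)/m(s)$ is $\nu'$-a.s. constant for every $s$. Since $m(0)=1$, we get $m=m_*$ almost surely. By (3.1), $u=u_*$ almost surely, so $\nu'=\nu_*$. $\square$

### 5.2 The role of the switching cost

Theorem 2.1 fails if vehicles can switch instantly at no cost. Take $P\equiv1$ and $u$ strictly decreasing. A vehicle then charges during the cheapest hours, for a duration

$$\operatorname{Leb}\{s:\ \lambda^\uparrow(s)<u(s)\},$$

where $\lambda^\uparrow$ is the increasing rearrangement of the price. Let $u_1$ and $u_2$ be two such utilities whose graphs cross. The pairs $\{u_1,u_2\}$ and $\{\max(u_1,u_2),\min(u_1,u_2)\}$ give the same two durations at every price. With a common rule for ties, they have the same aggregate consumption. Adding the quadratic intensity penalty, which [16] introduces to protect the batteries, makes these two fleets distinguishable.

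## A Appendix

### A.1 Regularity of the price response

**Lemma A.1.** *For any fleet and any $\lambda,\lambda'\in L^2$,*

$$\langle\lambda-\lambda',\mathcal R_\nu(\lambda)-\mathcal R_\nu(\lambda')\rangle\le0 .$$

*The trajectories of a vehicle at these prices can be coupled so that they differ with probability at most $2RT\|\lambda-\lambda'\|_1$. Consequently $\mathcal R_\nu$ is Lipschitz from $L^2$ to $C^0$, and (2.3) has a unique solution, which is continuous.*

*Proof.* The first claim follows by adding the two optimality inequalities. The value functions differ by at most $R\|\lambda-\lambda'\|_1$, so the intensities differ by at most twice this amount. While the two copies agree, let them jump together at the smaller intensity. They separate at a rate bounded by the difference, which proves the coupling bound.

The same argument gives continuity with respect to the type, so the integral defining $\mathcal R_\nu$ is well defined. The response is continuous in time because the intensities are bounded.

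Finally, $\lambda\mapsto r+\lambda/(2\kappa)-\mathcal R_\nu(\lambda)$ is Lipschitz and strongly monotone on $L^2$. It has a unique zero, which is continuous by (2.3). $\square$

### A.2 Vehicles that can discharge

Following [14, 16], add a mode $-1$ whose velocity and power are $\beta_-\le0$, with $\beta_-\in C^1([0,1])$ vanishing at both endpoints. Each jump intensity has cost $\alpha^2/2$.

**Proposition A.1.** *At prices in $\mathcal O_0$, mode $-1$ is never entered, and the intensities between modes $0$ and $1$ are unchanged. Hence the case $i=0$ of Theorem 2.1 still identifies the law of $(P,u)$ among initially idle vehicles, provided no vehicle starts in mode $-1$.*

*Proof.* Use the original variable $z$. Let $\varphi_0,\varphi_1$ be the two-mode value functions, with terminal value $g$. As in Lemma 3.1, $w:=\varphi_0-\varphi_1\ge0$ and $\varphi_1$ is the cost of charging until $T$.

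Let $a_s$ be the derivative of the charging flow at time $s$ with respect to its initial point. Then $a_0=1$ and $|\dot a|\le Ra$. For $\lambda=-(R+1)+\eta\in\mathcal O_0$,

$$\partial_z\varphi_1(t,z)=R+1+(g'-R-1)a_{T-t}+\int_t^T\eta(\tau)\dot a_{\tau-t}\,d\tau\le R+1-\delta_0,$$

where $g'$ is evaluated at the final charge. Since $\partial_t\partial_z\varphi_0=w(\partial_z\varphi_0-\partial_z\varphi_1)$, the same bound holds for $\partial_z\varphi_0$. Thus $\lambda+\partial_z\varphi_0\le0$.

Solve the equation of mode $-1$ with $\varphi_0,\varphi_1$ fixed. Along the discharge flow, $y:=\varphi_{-1}-\varphi_0$ satisfies

$$\dot y=H(y)+H(y+w)-H(w)-\beta_-\,(\lambda+\partial_z\varphi_0),\qquad y(T)=0 .$$

The right side is nonpositive at $y=0$, so backward comparison gives $y\ge0$. Hence $\varphi_{-1}\ge\varphi_0\ge\varphi_1$. The triple therefore solves the three-mode system [16, (3.11)], and the intensities towards mode $-1$ vanish. $\square$
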